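# Cached Signed Statistics: Exact Contingency Tables at Half the Depth of an *AD*tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The *AD*tree of Moore and Lee returns any contingency table of a dataset in time loglinear in the size of the table. For $R$ records and $M$ binary attributes it has depth $\log_2 R$ and about $\binom{M}{\log_2 R}$ nodes in the worst case. A structure that stores only ordinary counts cannot be shallower.

We show that depth $(\frac12+o(1))\log_2 R$ is enough, with the same query time, if a few *signed* counts are cached as well. The answers remain exact, the attributes may have any arities, and nothing is assumed about the distribution of the data. For binary attributes, over a wide range of $M$, the worst-case memory falls from $S$ to $S^{1/2+o(1)}$. The missing counts are recovered by rounding an inclusion-exclusion estimate whose error has been made small by random signs.

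We also show that the constant $\frac12$ is optimal among methods that read sums over records. For such methods we determine the cost of every binary table at every depth, up to subexponential factors.

## 1. Caching Signed Statistics

Bayes net learners, rule learners and feature selectors ask for a great many contingency tables from one dataset. Moore and Lee (1998) showed that a cache built once can answer all these requests in time that does not grow with the number of records. The price is memory, which grows exponentially with the depth of the cache. This paper asks how deep the cache has to be.

The dataset has $R\ge4$ records and $M$ attributes $a_1,\dots,a_M$. Attribute $a_i$ takes values in $\{1,\dots,n_i\}$, with $n_i\ge2$. We write

$$\ell=\log_2R,\qquad N=\sum_{i=1}^M(n_i-1),\qquad \binom{N}{\le d}=\sum_{s\le d}\binom Ns .$$

For binary attributes $N=M$. Memory is measured in words that can hold a count or an address, and arithmetic on a constant number of words has unit cost.

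### 1.1 Queries and Counts

A *query* $Q$ is a set of pairs $(a_i=v)$ on distinct attributes. Its *order* is $|Q|$, and its *count* $C(Q)$ is the number of records that match all its pairs. We call $Q$ *reduced* if none of its pairs has $v=1$. There are at most $\binom Ns$ reduced queries of order $s$.

### 1.2 Contingency Tables

For a set $A$ of $n\ge1$ attributes, the table $\mathbf{ct}(A)$ lists the count of each assignment to $A$. It has $Z=\prod_{a_i\in A}n_i$ rows. Let $\mathcal F(A)$ be the set of reduced queries on attributes from $A$. Dropping the pairs with value 1 is a bijection from the rows to $\mathcal F(A)$.

It is enough to find $C(Q)$ for all $Q\in\mathcal F(A)$. Write each count in its row, so that value 1 temporarily means "any value". Then take the attributes one at a time. From every entry in which the current attribute is 1, subtract the entries that differ from it only in that attribute. This gives $\mathbf{ct}(A)$ in time $O(nZ)$.

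### 1.3 How Deep Must a Cache Be?

An *AD*tree builds a table in time $O(nZ)$. For binary attributes it has at most $\binom{M}{\le\lfloor\ell\rfloor}$ nodes, and Appendix A shows that some datasets need $\Omega\big(\binom M{\lfloor\ell\rfloor}\big)$.

The depth $\ell$ looks unavoidable. Take one dataset consisting of the even-weight vectors in $\{0,1\}^{d+1}$ and another consisting of the odd-weight vectors. Each has $2^d$ records. They agree on every count of order at most $d$, yet their tables differ. Our main result gets around this obstacle.

**Theorem 1.** *Let*

$$d=\Big\lceil \tfrac12\ell+\sqrt{\ell\ln\ell}+\tfrac12\log_2\log_2(2N)\Big\rceil. \tag{1}$$

*For any dataset, a randomized algorithm builds a cache of $O\big(\ell^2\binom N{\le d}\big)$ words in time $O\big(\ell R\binom N{\le d}\big)$. With probability at least $1-1/R$ the cache has the following property: every contingency table can be computed exactly from the cache and the dataset, deterministically, in time $O(nZ)$.*

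The probability refers to all tables at once. In particular, every dataset has a cache that never errs.

For binary attributes, let $R\to\infty$ with $M/\ell\to\infty$ and $\log\log M=o(\ell)$. The worst-case memory then compares as follows.

| Structure | Time per table | Memory |
|---|---|---|
| *AD*tree | $O(nZ)$ | $(M/\ell)^{(1+o(1))\ell}$ |
| Theorem 1, dataset included | $O(nZ)$ | $(M/\ell)^{(1/2+o(1))\ell}$ |
| Lower bound, for the caches of Section 6.2 | $n^{O(1)}Z$ | $(M/\ell)^{(1/2-o(1))\ell}$ |

Sections 2 to 4 prove Theorem 1. Section 5 applies the method inside an existing *AD*tree, and Section 6 gives the lower bounds. Earlier work is discussed in Sections 7 and 8.1.

## 2. Cache Reduction I: Deducing a Count by Rounding

A *layer* is a vector $w\in\{-1,0,1\}^R$ giving a weight to each record. The *signed count* $C_w(Q)$ is the total weight of the records that match $Q$.

Let $Q$ have order $s$, and let $h_r(Q)$ be the number of its pairs that record $r$ matches. The *profile* of $Q$ is the list of numbers

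$$P_w(Q,j)=\sum_{Q'\subseteq Q,\ |Q'|=j}C_w(Q')=\sum_{r=1}^R w_r\binom{h_r(Q)}{j},\qquad j=0,\dots,s.$$

Its last entry is $C_w(Q)$. All the other entries follow from profiles of order $s-1$:

$$P_w(Q,j)=\frac1{s-j}\sum_{\lambda\in Q}P_w(Q\setminus\{\lambda\},j)\qquad(j<s). \tag{2}$$

This holds because each $j$-element subset of $Q$ avoids exactly $s-j$ of the pairs $\lambda$.

For the last entry, the binomial theorem gives

$$\sum_{j=0}^s(-2)^jP_w(Q,j)=B_w(Q),\qquad\text{where}\quad B_w(Q)=\sum_{r=1}^Rw_r(-1)^{h_r(Q)} .$$

Therefore

$$C_w(Q)=-\sum_{j<s}(-2)^{j-s}P_w(Q,j)\;+\;(-2)^{-s}B_w(Q). \tag{3}$$

Call a layer *balanced* at depth $d$ if $|B_w(Q)|<2^{|Q|-1}$ for every reduced query of order greater than $d$. For such a layer and $s>d$, the last term of (3) is less than $\frac12$ in absolute value. Since $C_w(Q)$ is an integer,

$$C_w(Q)=\text{the integer nearest to }-\sum_{j<s}(-2)^{j-s}P_w(Q,j). \tag{4}$$

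So the profiles of order $d$ of a balanced layer determine all its profiles of higher order. Errors do not accumulate, because each rounding is exact.

If all weights are 1, then $|B_w(Q)|$ can be as large as $R$, and balance needs $2^d>R$. With random signs it is only about $\sqrt R$. This is what halves the depth.

**An example.** Let $d=2$. Describe each record by three bits showing which pairs of a query $Q$ it matches. Consider the odd dataset $111,100,010,001$ and the even dataset $000,011,101,110$. The estimate in (4) is $P_0/8-P_1/4+P_2/2$, where $P_j=P_w(Q,j)$.

| Layer | Odd: $(P_0,P_1,P_2)$ | Estimate | Even: $(P_0,P_1,P_2)$ | Estimate |
|---|---|---|---|---|
| $(1,1,1,1)$ | $(4,6,3)$ | $1/2$ | $(4,6,3)$ | $1/2$ |
| $(1,1,-1,-1)$ | $(0,2,3)$ | $1$ | $(0,-2,-1)$ | $0$ |
| $(0,0,1,1)$ | $(2,2,0)$ | $-1/4$ | $(2,4,2)$ | $1/4$ |

The first layer cannot tell the datasets apart. But it equals the second layer plus twice the third, and those two round correctly. We obtain $C(Q)=1$ for the odd dataset and $C(Q)=0$ for the even one.

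## 3. Cache Reduction II: Splitting the Dataset into Balanced Layers

We want ordinary counts, so we write the all-ones vector as a combination of balanced layers. Fix any depth $d\ge1$ and put

$$L=(d+1)\ln N+\ln(4R^2),\qquad g=\max\big(1,\lfloor4^d/(2L)\rfloor\big).$$

Divide the records into $\lceil R/g\rceil$ groups of at most $g$ records. For each group $U$, call **MakeLayers**$(U,1)$.

> **MakeLayers**$(U,m)$
>
> 1. If $|U|<2^d$, output the layer $\mathbf 1_U$ with multiplier $m$ and stop.
> 2. Give the records of $U$ independent uniform signs, and all other records weight 0.
> 3. If more than half of the signs are negative, reverse all of them.
> 4. Output this layer with multiplier $m$.
> 5. Call **MakeLayers**$(U',2m)$, where $U'$ is the set of negative records.

Write $m_w$ for the multiplier of layer $w$.

**Lemma 1.** *The layers satisfy $\sum_wm_ww=\mathbf 1$. Their number $K$ satisfies*

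$$K\le(d+1)\big(1+4LR/4^d\big). \tag{5}$$

*With probability at least $1-1/R$, all of them are balanced at depth $d$.*

*Proof.* The layer $w$ of step 4 satisfies $\mathbf 1_U=w+2\cdot\mathbf 1_{U'}$, which gives the first claim by induction. Each call at least halves $|U|$, and $g<4^d$. So a group yields at most $d+1$ layers. Since $g\ge4^d/(4L)$, we get (5).

A layer from step 1 is balanced, because $|B_w(Q)|\le|U|<2^d$. Step 2 is reached only if $g>1$, and then $g\le4^d/(2L)$. Condition on all earlier signs, and note that step 3 does not affect balance. For a query of order $s=d+1+j$, Hoeffding's inequality gives

$$\Pr\big[|B_w(Q)|\ge2^{s-1}\big]\le2\exp\big(-4^{d+j}/(2g)\big)\le2\exp(-4^jL).$$

We have $4^jL\ge L+3jL\ge L+j\ln(2N)$, and there are at most $N^s$ reduced queries of order $s$. The layer is therefore unbalanced with probability at most

$$\sum_{j\ge0}2N^{d+1+j}e^{-L}(2N)^{-j}=4N^{d+1}e^{-L}=R^{-2}.$$

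Each layer from step 4 has a positive record, and that record appears in no later layer. So there are at most $R$ such layers, and a union bound finishes the proof. ∎

The *signed cache* of depth $d$ stores two things:

- the count $C(Q)$ of every reduced query of order at most $d$;
- the profile of every reduced query of order exactly $d$, in each of the $K$ layers.

The multipliers are kept, but the signs can be discarded. Appendix B describes the layout and the construction.

## 4. Computing Contingency Tables from the Signed Cache

Order $\mathcal F(A)$ lexicographically by row. Removing a pair from a query then gives an earlier query, whose position can be found in constant time.

> **MakeSignedContab**$(A)$
>
> 1. For each $Q\in\mathcal F(A)$, set $\mathit{Count}[Q]$ to the cached count if $|Q|\le d$, and to 0 otherwise.
> 2. List in order the queries of $\mathcal F(A)$ with $|Q|\ge d$. Compute the cache addresses of those with $|Q|=d$.
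> 3. For each layer $w$, and each $Q$ in the list:
>    - If $|Q|=d$, fetch its profile.
>    - Otherwise compute its profile by (2) and (4), and add $m_wC_w(Q)$ to $\mathit{Count}[Q]$.
> 4. Convert $\mathit{Count}$ into $\mathbf{ct}(A)$ as in Section 1.2.

Suppose all layers are balanced. By induction on $|Q|$, every profile in step 3 is exact. Lemma 1 then gives $\mathit{Count}[Q]=\sum_wm_wC_w(Q)=C(Q)$.

### 4.1 Complexity of building a contingency table

Let $Z_d$ be the number of queries in $\mathcal F(A)$ of order at least $d$. Steps 1, 2 and 4 take time $O(nZ)$. Step 3 spends $O(n^2)$ operations on each listed query in each layer. After clearing denominators, all the numbers have $O(\ell+n)$ bits. Since $2^n\le Z$, they fit in a constant number of words. We have proved the following.

**Theorem 2.** *For every $d\ge1$, the signed cache of depth $d$ has $O\big(Kd\binom N{\le d}\big)$ words, with $K$ bounded by (5). With probability at least $1-1/R$ it yields every table exactly, without the dataset, in time*

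$$O\big(nZ+Kn^2Z_d\big). \tag{6}$$

### 4.2 Removing the overhead

The second term of (6) is paid only on queries of high order. In a table with fewer than $R$ rows these are rare, whatever the arities.

**Lemma 2.** *If $Z\le R$ and $d\ge\ell/2+u$ with $u\ge0$, then $Z_d\le Z\exp(-2u^2/\ell)$.*

*Proof.* Choose $Q$ uniformly from $\mathcal F(A)$. Attribute $a_i$ occurs in $Q$ with probability $1-1/n_i$, independently of the others. Let $\theta\ge0$ and $x=e^\theta-1$.

Every integer $q\ge2$ satisfies $1-1/q\le\frac12\log_2q$. This is checked directly for $q=2,3$, and for $q\ge4$ the right side is at least 1. Bernoulli's inequality then gives $1+(1-1/q)x\le(1+x/2)^{\log_2q}$. Hence

$$\mathbb E\,e^{\theta|Q|}\le(1+x/2)^{\log_2Z}\le\Big(\frac{1+e^\theta}2\Big)^{\ell}\le\exp\Big(\frac{\ell\theta}2+\frac{\ell\theta^2}8\Big).$$

Apply Markov's inequality with $\theta=4u/\ell$. ∎

*Proof of Theorem 1.* If $Z\ge R$, we count directly through the dataset in time $O(nR+Z)=O(nZ)$. So only tables with $Z<R$ use the cache, and these have $n<\ell$.

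If the depth (1) exceeds $\ell$, we store the counts of order less than $\ell$ and no profiles. Section 1.2 then gives these tables directly.

Otherwise we use the signed cache. Here $L=O(\ell\log_2(2N))$. Since $\sqrt{\ell\ln\ell}\ge\ln\ell$, equation (1) gives $4^d\ge R\ell\log_2(2N)$. So $K=O(\ell)$ by (5), and the memory is $O\big(\ell^2\binom N{\le d}\big)$.

Lemma 2 with $u=\sqrt{\ell\ln\ell}$ gives $Z_d\le Z/\ell^2$. Thus $Kn^2Z_d=O(n^2Z/\ell)=O(nZ)$. The build time is bounded in Appendix B. ∎

## 5. Cache Reduction III: Cutting the Sparse *AD*tree

On skewed or correlated data an *AD*tree is much smaller than its worst case. We can keep those savings by storing the signed counts in the tree itself.

Recall its structure. Each *AD*node holds the count of a query. For each later attribute it has a Vary node, with one child *AD*node for each value. Two kinds of child are omitted: those that match no records, and the one for the most common value (*MCV*). The *depth* of an *AD*node is the order of its query.

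**Theorem 3.** *Let $d$ be the least positive integer with $4^d\ge2LR$, so that*

$$d\le\tfrac12\ell+\log_2\log_2(RN)+O(1).$$

*Delete everything below the ADnodes of depth $d$ in a sparse ADtree. At each remaining ADnode store its signed count in each layer, which adds at most $d+1$ numbers. With probability at least $1-1/R$, the cut tree yields every table exactly in time $O(n^3Z)$, without the dataset.*

*Proof.* The bound on $d$ holds because $L=O(\log^2(RN))$ whenever $d=O(\log(RN))$. We have $g\ge R$, so there is one group and $K\le d+1$. If $n\le d$, the original *AD*tree algorithm never goes below depth $d$. So assume $n>d$, which gives $K\le n$, and fix a layer $w$.

We first find $C_w(Q)$ for all $Q\in\mathcal F(A)$ of order at most $d$. Define $\mathbf{Low}(\mathit{ADN},A',t)$ to return an array indexed by $\mathcal F(A')$. For $|Q|\le t$, its entry at $Q$ is the signed count of $Q$ combined with the query of *ADN*. The other entries are arbitrary.

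A node that matches no records returns zeros. If $A'$ is empty or $t=0$, only the signed count stored at *ADN* is needed. Otherwise let $a_i$ be the first attribute of $A'$, let $A''$ be the rest, and compute

$$\begin{aligned}
X_*&=\mathbf{Low}(\mathit{ADN},A'',t),\\
X_v&=\mathbf{Low}(\text{the }a_i=v\text{ child of }\mathit{ADN},A'',t-1)\qquad(v\ne\mathit{MCV}),\\
X_{\mathit{MCV}}&=X_*-\textstyle\sum_{v\ne\mathit{MCV}}X_v .
\end{aligned}$$

All the $X_v$ are correct up to order $t-1$, so we return the concatenation of $X_*,X_2,\dots,X_{n_i}$. Starting at the root with $t=d$, the recursion stays within depth $d$. Each of its $n$ levels costs $O(Z)$.

Now compute the profiles of all $Q\in\mathcal F(A)$ in order. Use (2) for all entries but the last. Take the last entry from **Low** if $|Q|\le d$, and from (4) otherwise. This costs $O(n^2Z)$ per layer. Combine the layers as in Section 4. ∎

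For example, with a million records and 100 binary attributes, an *AD*tree can reach depth 19. Theorem 3 cuts it at depth 14.

## 6. Can the Cache Be Shallower?

In this section the attributes are binary and coded as 0 and 1. Let $y_r\in\{0,1\}^n$ be record $r$ restricted to the requested attributes. A *statistic of order $d$* is a sum

$$\sum_{r=1}^Rp_r(y_r),$$

where each $p_r:\{0,1\}^n\to\mathbb Z$ agrees with a real polynomial of degree at most $d$. The $p_r$ may differ from record to record. The statistic has $b$ bits, where $b\ge1$, if it takes at most $2^b$ values.

We consider randomized procedures that read such statistics. A procedure may choose each statistic after seeing the earlier ones, and it may compute for free.

Counts, signed counts and profile entries on at most $d$ attributes are statistics of order $d$. So are single entries of the dataset. An *MCV* field is a function of counts. The identity of the $k$th record matching a query can be found by binary search, using counts over initial segments of the dataset. The model therefore covers *AD*trees of depth $d$, with or without leaf-lists. It also covers our cache, whose layers are drawn without looking at the data.

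For $1\le d<n$, let $D=\sum_{s>d}\binom ns$. Let $\bar s$ be the average size of the $D$ subsets of $\{1,\dots,n\}$ that have more than $d$ elements.

**Theorem 4.** *Suppose a procedure reads at most $T$ statistics of order $d$, each of $b$ bits. Suppose that on every dataset of $R$ records it outputs the table of the $n$ attributes with probability at least $2/3$. Then*

$$Tb\ \ge\ \tfrac23\,RD\,4^{-\bar s}-2 .$$

*Moreover $\bar s\le d+\sqrt{2d}$ if $n\le2d$, and $\bar s\le d+1/\varepsilon$ if $n\le(2-\varepsilon)d$ with $\varepsilon>0$.*

The proof is in Appendix C. At $n=2d$ we have $D\ge4^d/4$, so

$$Tb\ge\tfrac16R\,4^{-\sqrt{2d}}-2. \tag{7}$$

The same bound holds for $n>2d$, by making the extra attributes constant.

### 6.1 The cost of a table at every depth

For $n>d$, put

$$\Phi=2^n+R\cdot\min\big(1,\,D/4^d\big).$$

Since $Z_d=D+\binom nd\le(d+2)D$, the better of Theorem 2 and a direct scan takes time $O(n^4L\Phi)$.

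Conversely, writing the table takes time $2^n$. With Theorem 4 and (7), this shows that every procedure takes time $\Omega\big(\Phi/(b\,4^{\sqrt{2d}})\big)$. For $n\le(2-\varepsilon)d$, the factor $4^{\sqrt{2d}}$ may be replaced by $4^{1/\varepsilon}$.

So $\Phi$ is the true cost, up to $b$, a polynomial in $n$ and $\log(RM)$, and a factor $2^{O(\sqrt d)}$.

### 6.2 The least depth and the least memory

Let $M\ge\ell$, and suppose that every table is produced with at most $n^c2^n$ reads, for a constant $c$. If $d\le\ell/2$, then (7) at $n=2d$ gives $b\ell^c4^d+2\ge\frac16R\,4^{-\sqrt\ell}$. In every case, therefore,

$$d\ \ge\ \tfrac12\log_2(R/b)-O(\sqrt\ell). \tag{8}$$

For statistics of $\ell^{O(1)}$ bits, this shows that the constant $\frac12$ in Theorems 1 and 3 cannot be lowered.

A cache might try to evade (8) by storing a few statistics of high order. Suppose it is based on a family $\mathcal V$ of attribute sets, fixed in advance, each of size at most $m$. These are views in the sense of Harinarayan, Rajaraman and Ullman (1996). The procedure may read entries of the dataset, and any $b$-bit statistic that depends only on the attributes of one view. Appendix A shows that $n^c2^n$ reads per table are then possible only if

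$$|\mathcal V|\ \ge\ \Big(\frac M{4m}\Big)^{\frac12\log_2(R/b)-O(\sqrt\ell)}. \tag{9}$$

Here we assume $M\ge\max(\ell,4m)$ and $b\le\sqrt R$. Our cache is of this kind, with $m$ and $b$ both $O(\ell)$. For $m=O(\ell)$ and $b=\ell^{O(1)}$, inequality (9) is the last row of the table in Section 1.3.

## 7. Alternative Data Structures

### 7.1 Why not use leaf-lists?

Moore and Lee also save memory by replacing deep subtrees with lists of records. Suppose this is done at depth $k$, and the requested attributes are binary, unbiased and exactly independent. Their algorithm then reads at least $\binom{n-1}k$ lists of $R/2^k$ records each.

Let $k=\kappa\ell$ for a fixed $0<\kappa\le0.77$. In this range the binary entropy of $\kappa$ exceeds $\kappa$. If $n/\ell$ is a constant close enough to 1 from below, both the lists and a direct scan cost more than the table size by a power of $R$. Tuning the leaf-lists therefore does not come near depth $\ell/2$.

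### 7.2 Why not use Frequent Sets or non-derivable itemsets?

Mannila and Toivonen (1996) deduce counts from Frequent Sets by inclusion-exclusion. Calders and Goethals (2002) give complete rules for bounding a count from the counts of its subsets. They show that the width of the resulting interval at least halves with each added item, so counts beyond order about $\ell$ need not be stored.

This is the depth of the *AD*tree again. The even and odd datasets of Section 1.3 show that deduction from ordinary counts cannot lower it.

### 7.3 Why not use a partial match or set intersection structure?

Partial match structures (Charikar, Indyk, & Panigrahy, 2002; Chan, 2017; Gajulapalli, Golovnev, King, & Saraogi, 2026) are designed for single queries on arbitrarily many attributes. Their query times grow with $R$. For example, Gajulapalli et al. obtain time $R^{1-\varepsilon}M$ with memory $R^{1-\varepsilon}M\,2^{O(\varepsilon M\log(1/\varepsilon))}$.

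Alman and Vassilevska Williams (2026) preprocess $X\times R$ and $R\times X$ matrices, with $X\ge R^{18}$, in time $O(X^2/R^{0.063})$. Any entry of the product can then be computed in time $O(R^{0.437})$. This gives counts if a query is split into two halves. It saves a fixed power of $R$ in memory and costs a power of $R$ for each count. Theorem 1 saves a factor $(M/\ell)^{(1/2-o(1))\ell}$ and spends $O(n)$ time per row.

## 8. Discussion

### 8.1 Where do the ingredients come from?

The subtraction of Section 1.2 and the recursion of Section 5 are adapted from Moore and Lee. Estimating an intersection from those of lower order is the approximate inclusion-exclusion of Linial and Nisan (1990).

Recovering counts from views that each omit one column is familiar in multiparty communication, where Grolmusz (1994) does it with about $\ell$ columns. Equation (2) is a form of the weight-distribution recurrence of Babai, Gál, Kimmel and Lokam (2003). Repeated halving with low-discrepancy signs is the standard way to build $\varepsilon$-approximations (Matoušek, Welzl, & Wernisch, 1993). Here each halving is undone exactly by rounding.

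Appendix C follows the discrepancy method of Babai, Nisan and Szegedy (1992). Correlation with polynomials, and with polynomials taken modulo 1, was studied by Viola and Wigderson (2008) and Bhowmick and Lovett (2015). We obtain the dependence on $D$ from the volume of a lattice.

### 8.2 What if the signs are unlucky?

The construction can be checked. Balance is automatic for orders above $\ell+1$, since $|B_w(Q)|\le R$. We can test the remaining reduced queries one by one and redraw the signs if any fails. This takes expected time $O\big(\ell R\binom N{\le\ell+1}\big)$, needs no deeper cache, and makes every answer certain.

### 8.3 What is not covered?

The results are worst-case and asymptotic, and we report no experiments. The lower-order terms in (1) are large for datasets of ordinary size, so Theorem 3 is the version closer to practice. Our time bounds count all rows of a table, including those that are zero.

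The lower bounds concern sums over records, and they do not apply to arbitrary data structures. Suppose a cache may store arbitrary functions of $d$ columns. Babai, Nisan and Szegedy (1992) show that $\Omega(R/4^d)$ bits are then needed to find even the parity of one count of order $d+1$. This gives only $d\ge(\frac13-o(1))\ell$, and the gap between $\frac13$ and $\frac12$ remains open for such caches.

## Appendix A: Memory Costs

**The worst-case *AD*tree is as large as its bound.** Let $k=\lfloor\ell\rfloor\le M$. Take one record for each vector of $\mathbb F_2^k$, and add duplicates to reach $R$ records. Let the attributes be independent uniformly random linear forms.

Any $k$ of the forms are linearly independent with probability $\prod_{i=1}^k(1-2^{-i})>0.28$. So for some choice of forms, at least $0.28\binom Mk$ sets of $k$ attributes are independent. On such a set every assignment occurs. The path that visits these attributes in order, always taking the value other than the *MCV*, therefore never meets a zero count. It ends at a node of depth $k$, and different sets give different nodes.

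**The size of the signed cache.** Assume $M/\ell\to\infty$ and $\log\log M=o(\ell)$. Then (1) is $(\frac12+o(1))\ell$, and

$$\binom M{\le d}\le(eM/d)^d=(M/\ell)^{(1/2+o(1))\ell}.$$

The factor $\ell^2$ and the $RM$ words of the dataset are both $(M/\ell)^{o(\ell)}$. For the *AD*tree, the bounds $\binom Mk\ge(M/k)^k$ and $\binom M{\le k}\le(eM/k)^k$ give $(M/\ell)^{(1+o(1))\ell}$.

**The number of views.** We prove (9) for large $R$. Let $d=\lfloor\frac12\log_2(R/b)-c'\sqrt\ell\rfloor$. Choose the constant $c'$ so that, by (7), a table of $2d$ attributes cannot be found with $(2d)^c4^d$ reads of order $d$.

Let $A$ be a uniformly random set of $2d$ attributes. For each view $V$,

$$\Pr\big[|A\cap V|>d\big]\le\binom{2d}{d+1}\Big(\frac mM\Big)^{d+1}\le\Big(\frac{4m}M\Big)^{d+1}.$$

If $|\mathcal V|<(M/4m)^{d+1}$, some $A$ meets every view in at most $d$ attributes. Restrict attention to datasets in which all attributes outside $A$ are zero. Every available statistic then has order $d$ in the attributes of $A$. This contradicts the choice of $c'$.

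## Appendix B: Building the Signed Cache

Number the $N$ pairs that can occur in reduced queries from 0 to $N-1$. Keep one array for each order. The query with pair numbers $i_1<\dots<i_s$ is stored at position $\sum_j\binom{i_j}j$. With a table of binomial coefficients this address takes $O(s)$ time to compute. Positions that put two pairs on one attribute are left unused.

> **MakeSignedCache**$(d)$
>
> 1. Call **MakeLayers** on each group, keeping each layer as a list of its nonzero weights.
> 2. For each reduced query $Q$ with $|Q|\le d$, compute $h_r(Q)$ for every record, and store $C(Q)$.
> 3. If $|Q|=d$, then for each layer $w$:
>    - For $h=0,\dots,d$, let $W_h$ be the total weight of the records with $h_r(Q)=h$.
>    - For $j=0,\dots,d$, store $P_w(Q,j)=\sum_hW_h\binom hj$.

Each call to **MakeLayers** at least halves its set, so the layers have at most $2R$ nonzero weights in all. Each query therefore costs $O(dR+Kd^2)$. In Theorem 1 the stored orders are at most $\ell$ and $K=O(\ell)$. The total is $O\big(\ell R\binom N{\le d}\big)$.

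## Appendix C: The Cost of Reading Low-Order Statistics

We prove Theorem 4. Give the real functions on $\{0,1\}^n$ the norm $\|f\|^2=\mathbb E_yf(y)^2$, with $y$ uniform. Write $\mathbf e(x)=\exp(2\pi ix)$.

**A function that is far from all low-degree polynomials modulo 1.** The functions $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$ form an orthonormal basis. Let $\Pi$ be the orthogonal projection onto the $D$-dimensional span of the $\chi_S$ with $|S|>d$. Its kernel consists of the polynomials of degree at most $d$.

By Möbius inversion, the integer-valued functions are exactly the integer combinations of the monomials

$$y^S=\prod_{i\in S}y_i=2^{-|S|}\sum_{S'\subseteq S}(-1)^{|S'|}\chi_{S'} .$$

Their projections therefore form a lattice with basis $\{\Pi y^S:|S|>d\}$. In the coordinates $\chi_S$ this basis is triangular, with diagonal entries $\pm2^{-|S|}$. So the lattice has determinant $2^{-\bar sD}$.

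Let $\mu$ be the covering radius of the lattice. Let $\phi$ be a point in its span at distance $\mu$ from it. The balls of radius $\mu$ around the lattice points cover the span, so each has volume at least the determinant. Such a ball has volume at most $(2\pi e\mu^2/D)^{D/2}$. Hence

$$\mu^2\ge\frac{D\,4^{-\bar s}}{2\pi e}. \tag{10}$$

Let $p$ be any real polynomial of degree at most $d$. For a suitable constant $\alpha$,

$$|\mathbb E_y\,\mathbf e(\phi-p)|=\mathbb E_y\cos2\pi(\phi-p-\alpha).$$

Let $z(y)$ be an integer nearest to $\phi(y)-p(y)-\alpha$. For $|x|\le\frac12$ we have $\cos2\pi x\le1-8x^2$. Since projection does not increase norms,

$$|\mathbb E_y\,\mathbf e(\phi-p)|\le1-8\|\phi-p-\alpha-z\|^2\le1-8\|\phi-\Pi z\|^2\le e^{-8\mu^2}. \tag{11}$$

**Each outcome of the procedure has small correlation with the table.** Let the records $y_1,\dots,y_R$ be independent and uniform. Fix the coins of the procedure so that it is correct with probability at least $2/3$ over the records. It is now a decision tree with at most $2^{Tb}$ leaves.

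The quantity $F=\mathbf e\big(\sum_r\phi(y_r)\big)$ is a function of the table. Let $\tilde F$ be the same function of the table that the procedure outputs. Both have modulus 1, and they agree with probability at least $2/3$. So $\big|\mathbb E\,F\overline{\tilde F}\big|\ge\frac13$.

A leaf is an event of the form $\sum_rp_{j,r}(y_r)=v_j$ for $j=1,\dots,t$. These sums are integers, so the indicator of the leaf is

$$I=\int_{[0,1]^t}\mathbf e\Big(\sum_j\theta_j\Big(v_j-\sum_rp_{j,r}(y_r)\Big)\Big)\,d\theta .$$

For fixed $\theta$ and $r$, the function $\sum_j\theta_jp_{j,r}$ is a real polynomial of degree at most $d$. By independence of the records and (11),

$$|\mathbb E\,FI|\le\int_{[0,1]^t}\prod_{r=1}^R\Big|\mathbb E_y\,\mathbf e\Big(\phi(y)-\sum_j\theta_jp_{j,r}(y)\Big)\Big|\,d\theta\le e^{-8\mu^2R}.$$

Since $\tilde F$ is constant on each leaf, summing over the leaves gives $\frac13\le2^{Tb}e^{-8\mu^2R}$. With (10),

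$$Tb\ge\frac4{\pi e\ln2}\,RD\,4^{-\bar s}-\log_23\ \ge\ \tfrac23RD\,4^{-\bar s}-2 .$$

**The average size $\bar s$.** The number $\bar s$ is the mean of a random integer $s>d$ whose probabilities are proportional to $\binom ns$.

If $n\le(2-\varepsilon)d$, consecutive probabilities have ratio at most $(n-d)/d\le1-\varepsilon$. So $\Pr[s\ge d+1+j]\le(1-\varepsilon)^j$, and summing over $j\ge0$ gives $\bar s\le d+1/\varepsilon$.

If $n\le2d$, the ratio $\binom ns/\binom{2d}s$ does not increase with $s$. Thus $\bar s$ is largest at $n=2d$. Let $X$ be binomial with parameters $2d$ and $\frac12$. Then

$$\mathbb E\max(X-d,0)=\tfrac12\mathbb E|X-d|\le\tfrac12\sqrt{d/2},\qquad\Pr[X>d]=\tfrac12\Big(1-\binom{2d}d4^{-d}\Big)\ge\tfrac14 .$$

Dividing gives $\bar s\le d+\sqrt{2d}$. ∎
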